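# Asymptotic Equivalence for a Stationary Quantum Time Series near the Vacuum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shift invariant and gauge invariant Gaussian state of $n$ modes is described by a quantum spectral density $a\ge1$, where the value $1$ corresponds to the vacuum. Nussbaum and Szkoła showed that a regression model with independent geometric observations is asymptotically at least as informative as this quantum time series, provided $a$ has Sobolev smoothness $\alpha>1/2$ and stays a fixed distance above $1$. We determine what happens when this gap closes. Under the constraint $a\ge1+\varepsilon_n$, the two models are asymptotically equivalent in the quantum Le Cam distance if and only if $\alpha>1$ or $n^{2\alpha-1}\varepsilon_n\to\infty$. For $\alpha\le1$, both deficiencies have the exact order $\min\{1,n^{1/2-\alpha}\varepsilon_n^{-1/2}\}$. If no gap is imposed, the time series is asymptotically equivalent to some classical model if and only if $\alpha>1$.

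## 1 Main Results

### 1.1 Introduction

A classical stationary Gaussian time series can be replaced, for the purposes of asymptotic inference, by independent observations indexed by frequency. Golubev, Nussbaum and Zhou [GNZ10] proved this in the sense of Le Cam's $\Delta$-distance, for spectral densities which have smoothness above $1/2$ and are bounded away from zero. Lower bounds of this kind are common in equivalence theory, and they cannot always be removed. For density estimation and Poisson processes, Ray and Schmidt-Hieber [RS18], [RS19] found how small the parameter may become before the white noise approximation fails.

The quantum version of the $\Delta$-distance has been used for local asymptotic normality [GJ07], [KG09] and for nonparametric models of pure states [BGN18]. Nussbaum and Szkoła [NS25] applied it to the stationary Gaussian states studied by Mosonyi [Mos09]. They assume that the quantum spectral density satisfies $a\ge1+M^{-1}$ for a fixed $M$. Over Sobolev balls of smoothness $\alpha>1/2$, they show that the quantum state can be approximately prepared from independent geometric variables. They obtain the converse for $d$-dependent series, which form a finite dimensional model. The version of December 2026 adds results on estimation and leaves these theorems unchanged.

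Related work concerns the optimality of photon counting. It has been studied through Cramér–Rao and semiparametric efficiency bounds [NT15], [Tsa26], and through sufficiency among invariant measurements of displaced thermal states [Lah26]. Classical behavior of Gaussian states in the different sense of learning complexity is the subject of [CMMP26].

The function $(a-1)/2$ is the mean photon number per mode at a given frequency. A fixed gap above $1$ therefore excludes spectra with a dark band or a zero, and also sources whose intensity decreases with $n$. In this paper we remove the gap assumption and compare the two models in both directions, over nonparametric classes. Without a gap, the critical smoothness turns out to be $1$ rather than $1/2$. At and below this value, no classical model approximates the time series.

### 1.2 The asymptotic setup

Functions on $[-\pi,\pi]$ are extended periodically. Let $d\mu=d\omega/2\pi$. For $f\in L_2(\mu)$ put
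$$f_k=\int e^{-ik\omega}f(\omega)\,d\mu(\omega),\qquad A_n(f)=(f_{l-j})_{j,l=1}^n .$$
For a matrix $Z$, let $Z_F=\bigoplus_{j\ge0}\vee^jZ$ be the corresponding operator on the symmetric Fock space. The centered gauge invariant Gaussian state with symbol $A\ge I$ has density operator
$$\mathfrak N_n(0,A)=\rho(Q):=\frac1{\det(I+Q)}\Big(\frac{Q}{I+Q}\Big)_F,\qquad Q=\frac{A-I}2 \tag{1.1}$$
(cf. [Mos09], [NS25]). To a spectral density $a\ge1$ we always associate
$$q=(a-1)/2 .$$
The quantum time series with parameter space $\Theta$ is then
$$\mathcal E_n(\Theta)=\big(\mathfrak N_n(0,A_n(a)),\,a\in\Theta\big)=\big(\rho(A_n(q)),\,a\in\Theta\big).$$

Divide $[-\pi,\pi]$ into $n$ equal intervals $W_{j,n}$ with midpoints $\omega_{j,n}=-\pi+2\pi(j-1/2)/n$, and let $J_{j,n}(f)=n\int_{W_{j,n}}f\,d\mu$. Write $G(x)$ for the geometric law on $\{0,1,\dots\}$ with mean $x\ge0$. The geometric regression model of [NS25] is
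$$\mathcal F_n(\Theta)=\Big(\bigotimes_{j=1}^nG(J_{j,n}(q)),\ a\in\Theta\Big).$$

Our parameter spaces are
$$\Theta(\alpha,M,\varepsilon)=\Big\{a:\ a_0^2+\sum_k|k|^{2\alpha}|a_k|^2\le M,\quad a\ge1+\varepsilon\ \text{a.e.}\Big\}.$$
The class in [NS25] is $\Theta(\alpha,M,M^{-1})$. The class $\Theta(\alpha,M,0)$ contains every admissible spectral density in the Sobolev ball. Throughout, $\alpha>0$, $M>1$ and $\varepsilon_0>0$ are fixed with $(1+\varepsilon_0)^2<M$. The gap $\varepsilon\in[0,\varepsilon_0]$ may depend on $n$.

### 1.3 Quantum Le Cam distance

For families of states $\mathcal E=(\rho_a,a\in\Theta)$ and $\mathcal F=(\sigma_a,a\in\Theta)$, set
$$\delta(\mathcal E,\mathcal F)=\inf_T\sup_{a\in\Theta}\|T\rho_a-\sigma_a\|_1,\qquad \Delta(\mathcal E,\mathcal F)=\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\}.$$
Here $T$ ranges over channels, by which we mean completely positive linear maps that take states to states. A classical experiment is a family of probability densities, and for these $\|\cdot\|_1$ is the $L_1$-norm instead of the trace norm. Channels contract $\|\cdot\|_1$, so $\delta$ satisfies the triangle inequality. This is the definition used in [NS25], except that we do not require the states to have a common support.

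### 1.4 Main theorems

**Theorem 1.1.** *Let $\Theta_n=\Theta(\alpha,M,\varepsilon_n)$ with $0\le\varepsilon_n\le\varepsilon_0$. The following statements are equivalent:*

*(i) $\Delta(\mathcal E_n(\Theta_n),\mathcal F_n(\Theta_n))\to0$;*

*(ii) $\delta(\mathcal F_n(\Theta_n),\mathcal E_n(\Theta_n))\to0$;*

*(iii) $\delta(\mathcal E_n(\Theta_n),\mathcal F_n(\Theta_n))\to0$;*

*(iv) $\alpha>1$ or $n^{2\alpha-1}\varepsilon_n\to\infty$.*

Theorem 1.1 of [NS25] is statement (ii) for $\alpha>1/2$ and $\varepsilon_n=M^{-1}$. The characterization above follows at once from the next two results.

**Theorem 1.2.** *Let $\alpha>1$, $\beta=\min(\alpha,2)$ and $\Theta=\Theta(\alpha,M,0)$. Then, with $C$ depending only on $\alpha$ and $M$,*
$$\Delta(\mathcal E_n(\Theta),\mathcal F_n(\Theta))\le Cn^{-(\beta-1)/(2\beta+2)}.$$

**Theorem 1.3.** *Let $0<\alpha\le1$, $\Theta=\Theta(\alpha,M,\varepsilon)$ and*
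$$\eta_n=\min\{1,\ n^{1/2-\alpha}\varepsilon^{-1/2}\},$$
*with $\eta_n=1$ if $\varepsilon=0$. There are $c,C>0$, depending only on $\alpha,M,\varepsilon_0$, such that for all $n\ge2$ and $0\le\varepsilon\le\varepsilon_0$*
$$c\eta_n\le\delta(\mathcal E_n(\Theta),\mathcal F_n(\Theta))\le C\eta_n,\qquad c\eta_n\le\delta(\mathcal F_n(\Theta),\mathcal E_n(\Theta))\le C\eta_n .$$

The first upper bound is attained by counting photons in the Fourier modes, with no further processing. These counts are the observables from which [NS25] construct their estimators. Thus the joint law of all $n$ counts is within $C\eta_n$ of the product of geometric laws.

When $\mathcal F_n$ fails, one may ask whether some other classical model could take its place.

**Theorem 1.4.** *Let $0<\alpha\le1$ and $\Theta_n=\Theta(\alpha,M,\varepsilon_n)$ with $\varepsilon_n=O(n^{-\alpha})$. Then*
$$\liminf_{n\to\infty}\ \inf_{\mathcal P}\Delta(\mathcal E_n(\Theta_n),\mathcal P)>0,$$
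*where $\mathcal P$ ranges over all classical experiments indexed by $\Theta_n$.*

Together with Theorem 1.2 this gives

**Corollary 1.5.** *Over $\Theta(\alpha,M,0)$, the quantum time series is asymptotically equivalent to a sequence of classical experiments if and only if $\alpha>1$.*

Consider also the white noise model $\mathcal G_n$ given by $dY_\omega=\operatorname{arccosh}(a(\omega))\,d\omega+(2\pi/n)^{1/2}dW_\omega$. Theorem 1.2 of [NS25] states that $\Delta(\mathcal F_n,\mathcal G_n)\to0$ over $\Theta(\alpha,M,M^{-1})$ for $\alpha>1$. Our Theorem 1.2 then gives $\Delta(\mathcal E_n,\mathcal G_n)\to0$ over that whole class.

Without a gap, the white noise approximation fails for every $\alpha$. Indeed, take $a\equiv1$ and $a\equiv1+2\lambda/n$. The two states in $\mathcal E_n$ are at distance at most $2\lambda$. The distance in $\mathcal G_n$ tends to $4\Phi(\sqrt\lambda)-2$, where $\Phi$ is the standard normal distribution function, and this exceeds $2\lambda$ for small $\lambda$.

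We do not claim that the rate in Theorem 1.2 is optimal. We also leave open whether a classical approximation exists when condition (iv) fails but $n^\alpha\varepsilon_n\to\infty$.

Theorem 1.2 is proved in Subsection 2.3, Theorem 1.3 in Subsections 3.3 and 4.1, and Theorem 1.4 in Subsection 4.2.

**Further notation.** The parameter space is omitted when it is clear. Positive constants $c,C$ may change from line to line; they do not depend on $n$, $\varepsilon$ or $a$. We write $\|\cdot\|_2$ for the norm of $L_2(\mu)$, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\nabla_hf=f(\cdot+h)-f$. Convolutions are taken with respect to $\mu$, and differences of frequencies are reduced to $[-\pi,\pi]$. For $\alpha>1/2$, the functions in $\Theta(\alpha,M,0)$ are continuous and uniformly bounded.

## 2 Informativity bounds without a gap

### 2.1 Distance of states in terms of square roots

Let $\psi(z)=e^{-\|z\|^2/2}\bigoplus_j(j!)^{-1/2}z^{\otimes j}$ be the coherent vector of $z\in\mathbb C^n$. We use Glauber's representation [Glb63]: if $z$ is a centered circular complex Gaussian vector with $Ezz^*=Q\ge0$, then
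$$\rho(Q)=E\,|\psi(z)\rangle\langle\psi(z)| . \tag{2.1}$$
It has the following standard consequences.

**(R1)** $\rho(Q\oplus Q')=\rho(Q)\otimes\rho(Q')$. The one mode state $\rho(x)$ is diagonal in the photon number basis, with weights $G(x)$.

**(R2)** For an isometry $V:\mathbb C^k\to\mathbb C^n$, there is a channel which maps $\rho(Q)$ to $\rho(V^*QV)$ for all $Q$. It consists of a unitary change of modes and a partial trace.

**(R3)** For $Y\ge0$, a random Weyl displacement with Gaussian covariance $Y$ maps $\rho(Q)$ to $\rho(Q+Y)$. It acts only on the modes in the range of $Y$.

**(R4)** Photon counts in orthonormal modes $u_j$ are distributed as variables which, given $z$, are independent Poisson with means $|\langle u_j,z\rangle|^2$.

**Lemma 2.1.** *For linear maps $X_1,X_2$ from $\mathbb C^n$ into a Hilbert space,*
$$\|\rho(X_1^*X_1)-\rho(X_2^*X_2)\|_1\le2\|X_1-X_2\|_{HS}.$$

**Proof.** Let $\xi$ be a standard complex Gaussian vector in the span of the two ranges, and use $z_i=X_i^*\xi$ in (2.1). The trace distance between the two coherent states is
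$$2\big(1-e^{-\|z_1-z_2\|^2}\big)^{1/2}\le2\|z_1-z_2\|.$$
Since $E\|z_1-z_2\|^2=\|X_1-X_2\|_{HS}^2$, the claim follows by convexity. ∎

The lemma needs no lower bound on eigenvalues, but it requires us to control $s=\sqrt q$. In this section we assume that $q\ge0$ is continuous and that, for some $1<\beta\le2$,
$$\|\nabla_hs\|_2^2\le L|h|^\beta\quad\text{for all }h. \tag{2.2}$$
Up to Lemma 2.4, constants depend only on $\beta$.

### 2.2 Splicing Toeplitz and circulant matrices

For $x\in\ell_2(\mathbb Z)$ put $\hat x(\omega)=\sum_tx_te^{-it\omega}$. For bounded $f$, the operator $A(f)=(f_{l-j})_{j,l\in\mathbb Z}$ acts as $\hat x\mapsto f\hat x$. Its compression to any $n$ consecutive coordinates is $A_n(f)$.

The Fourier modes $u_{j,m}=m^{-1/2}(e^{it\omega_{j,m}})_{t=1}^m$, $j=1,\dots,m$, form an orthonormal basis of $\mathbb C^m$. Define
$$\tilde A_m(q)=\sum_{j=1}^mJ_{j,m}(q)\,u_{j,m}u_{j,m}^* .$$
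This is a Toeplitz matrix, circulant for odd $m$ and skew-circulant for even $m$. By (R1) and (R2),
$$\Delta\Big(\mathcal F_m,\ \big(\rho(\tilde A_m(q)),\,a\in\Theta\big)\Big)=0 . \tag{2.3}$$

We now construct a unitary which cuts a circle of length $m$ out of the integers. It is a version of the smooth folding and periodization of Coifman and Meyer [CM91] and Wickerhauser [Wic93].

Fix a smooth nondecreasing function $\vartheta$ which is $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. For integers $1\le r\le m$, put $\vartheta_t=\vartheta(t/r)$ and
$$w_-(t)=\cos\vartheta_t,\qquad w_0(t)=\sin\vartheta_t\cos\vartheta_{t-m},\qquad w_+(t)=\sin\vartheta_{t-m}.$$
Let $\sigma=(-1)^{m+1}$. Extend the standard basis $\mathbf b_1,\dots,\mathbf b_m$ of $\mathbb C^m$ by $\mathbf b_{t+m}=\sigma\mathbf b_t$. Then $\langle u_{j,m},\mathbf b_t\rangle=m^{-1/2}e^{-it\omega_{j,m}}$ for all $t\in\mathbb Z$.

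With the shift $(\tau x)_t=x_{t+m}$, define $U:\ell_2(\mathbb Z)\to\ell_2(\mathbb Z)\oplus\mathbb C^m$ by
$$Ux=\big(w_-x-\sigma\tau(w_+x)\big)\oplus Bx,\qquad Bx=\sum_tw_0(t)x_t\mathbf b_t .$$
On the standard basis $(\mathbf e_t)$ of $\ell_2(\mathbb Z)$ this reads
$$\begin{aligned}
U\mathbf e_t&=\mathbf e_t\oplus0, && t\le0,\\
U\mathbf e_t&=\cos\vartheta_t\,\mathbf e_t\oplus\sin\vartheta_t\,\mathbf b_t, && 1\le t\le m,\\
U\mathbf e_{t+m}&=\sigma\big((-\sin\vartheta_t\,\mathbf e_t)\oplus\cos\vartheta_t\,\mathbf b_t\big), && 1\le t\le m,\\
U\mathbf e_{t+m}&=(-\sigma\mathbf e_t)\oplus0, && t>m .
\end{aligned}\tag{2.4}$$
Hence $U$ is unitary. It does not depend on $q$.

**Lemma 2.2.** *Let $X=A(s)$ and $\tilde X=\tilde A_m(q)^{1/2}$. Under (2.2),*
$$\|(X\oplus\tilde X)U-UX\|_{HS}^2\le CLr^{1-\beta}.$$

**Proof.** Since $X$ commutes with $\tau$, it suffices to bound $Xw_\pm-w_\pm X$ and $\tilde XB-BX$.

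Let $w$ be one of the three sequences and put $d(t)=w(t)-w(t-1)$. Then $d$ has finite support, $\sum_t|d(t)|\le C$ and $\sum_t|d(t)-d(t-1)|\le C/r$. Define $\hat w(h)=\hat d(h)/(1-e^{-ih})$; for $w_0$ this is the usual transform. The two bounds on $d$ give
$$|\hat w(h)|\le Cg(h),\qquad g(h):=|h|^{-1}(1+r|h|)^{-1},\qquad 0<|h|\le\pi .$$
By (2.2) and a change of variable,
$$\int\|\nabla_hs\|_2^2\,g^2(h)\,d\mu(h)\le Lr^{1-\beta}\int_{\mathbb R}\frac{|y|^{\beta-2}}{(1+|y|)^2}\,dy\le CLr^{1-\beta}. \tag{2.5}$$

The finitely supported sequence $w(\cdot+k)-w$ has transform $(e^{ikh}-1)\hat w(h)$. Parseval's identity therefore yields
$$\|Xw-wX\|_{HS}^2=\sum_k|s_k|^2\sum_t|w(t+k)-w(t)|^2=\int\|\nabla_hs\|_2^2\,|\hat w(h)|^2d\mu(h),$$
and (2.5) applies.

For the last term, write $\omega_j=\omega_{j,m}$. We have $\langle u_{j,m},Bx\rangle=m^{-1/2}\int\hat w_0(\omega_j-\omega)\hat x(\omega)\,d\mu(\omega)$, so
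$$\|\tilde XB-BX\|_{HS}^2=\frac1m\sum_j\int\Big(\sqrt{J_{j,m}(q)}-s(\omega)\Big)^2|\hat w_0(\omega_j-\omega)|^2d\mu(\omega). \tag{2.6}$$
The triangle inequality in $L_2(W_{j,m})$ gives
$$\Big(\sqrt{J_{j,m}(q)}-s(\omega)\Big)^2\le m\int_{W_{j,m}}(s(y)-s(\omega))^2d\mu(y). \tag{2.7}$$
Since also $|\hat w_0|\le2m$ and $r\le m$, we have
$$|\hat w_0(h)|\le C(|h|+1/m)^{-1}(1+r|h|)^{-1}.$$
This bound changes by at most a constant factor when $h$ moves by at most $\pi/m$. Thus $|\hat w_0(\omega_j-\omega)|\le Cg(y-\omega)$ for $y\in W_{j,m}$. It follows that (2.6) is at most
$$C\iint(s(y)-s(\omega))^2g^2(y-\omega)\,d\mu(y)\,d\mu(\omega),$$
which is again bounded by (2.5). ∎

**Proposition 2.3.** *Assume (2.2), let $1\le r\le m$, and put $\gamma=CL^{1/2}r^{(1-\beta)/2}$. The following hold in trace norm, with channels that do not depend on $q$.*

*(i) If $r<m$, the marginal state of any $m-r$ consecutive modes of $\rho(\tilde A_m(q))$ is within $\gamma$ of $\rho(A_{m-r}(q))$.*

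*(ii) A channel maps $\rho(A_{m+r}(q))$ to within $\gamma$ of $\rho(\tilde A_m(q))$.*

*(iii) For $k\ge r$, a channel maps $\rho(A_k(q))\otimes\rho(\tilde A_m(q))$ to within $\gamma$ of $\rho(A_{k+m}(q))$.*

**Proof.** Let $V$ be an isometry from a finite dimensional space into $\ell_2(\mathbb Z)$. Apply Lemma 2.1 to $(X\oplus\tilde X)UV$ and $UXV$. By Lemma 2.2,
$$\big\|\rho\big((UV)^*(A(q)\oplus\tilde A_m(q))\,UV\big)-\rho\big(V^*A(q)V\big)\big\|_1\le\gamma . \tag{2.8}$$

(i) Let $V$ be the inclusion of the coordinates $r+1,\dots,m$. On these, $U\mathbf e_t=0\oplus\mathbf b_t$. This proves the claim for one block of modes, and all blocks have the same state because $\tilde A_m(q)$ is Toeplitz.

(ii) Take $V=B^*$, the restriction of $U^*$ to $0\oplus\mathbb C^m$. The first state in (2.8) is then $\rho(\tilde A_m(q))$. The range of $V$ is supported in $\{1,\dots,m+r\}$, so the second state is obtained from $\rho(A_{m+r}(q))$ by (R2).

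(iii) Let $V$ be the inclusion of the coordinates $1,\dots,k+m$. The second state in (2.8) is $\rho(A_{k+m}(q))$. By (2.4) and $k\ge r$, the range of $UV$ lies in $\ell_2(\{1,\dots,k\})\oplus\mathbb C^m$. So the first state is obtained from $\rho(A_k(q)\oplus\tilde A_m(q))$ by (R2). ∎

Part (i) is a form of the circulant embedding of [GNZ10] and [NS25] that does not require a gap.

### 2.3 Changing the sample size

The next lemma uses the splitting of geometric variables into negative binomial ones from [NS25, Subsection 2.6]. We combine it with Hellinger bounds that remain valid at $q=0$.

**Lemma 2.4.** *Suppose (2.2) holds for all $a\in\Theta$. If $m,n\ge2$ and $n/2\le m\le2n$, then*
$$\Delta(\mathcal F_n,\mathcal F_m)\le C\big(L^{1/2}n^{(1-\beta)/2}+|m-n|\,n^{-1/2}\big).$$

**Proof.** Let $\bar q_n=\sum_jJ_{j,n}(q)\mathbf 1_{W_{j,n}}$. By (2.7) and (2.2),
$$\|\sqrt{\bar q_n}-s\|_2^2\le n\int_{|h|\le2\pi/n}\|\nabla_hs\|_2^2\,d\mu(h)\le CLn^{-\beta},$$
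and the same holds for $m$.

Divide $[-\pi,\pi]$ into $mn$ equal cells. In the notation of Subsection A.2, $\mathcal F_n$ is equivalent by sufficiency to observing independent $\mathrm{NB}(1/m,\bar q_n)$ variables, one for each cell. Replace $\bar q_n$ by $\bar q_m$. By (A.1), the squared Hellinger distance between the two product laws is at most
$$n\|\sqrt{\bar q_n}-\sqrt{\bar q_m}\|_2^2\le CLn^{1-\beta}.$$
Again by sufficiency, the new experiment is equivalent to that given by $\bigotimes_{j\le m}\mathrm{NB}(n/m,J_{j,m}(q))$. By (A.2), the squared Hellinger distance from this law to the one in $\mathcal F_m$ is at most $Cm(n/m-1)^2$. ∎

**Proof of Theorem 1.2.** By Lemma A.1, condition (2.2) holds on $\Theta(\alpha,M,0)$ with $\beta=\min(\alpha,2)$ and $L=C$. We may assume $n\ge4$. Put $r=\lfloor n^{1/(\beta+1)}\rfloor\le n/2$. Proposition 2.3 (i), (ii) and (2.3) give
$$\delta(\mathcal F_{n+r},\mathcal E_n)\le Cr^{(1-\beta)/2},\qquad\delta(\mathcal E_n,\mathcal F_{n-r})\le Cr^{(1-\beta)/2}.$$
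By Lemma 2.4 and the triangle inequality,
$$\Delta(\mathcal E_n,\mathcal F_n)\le C\big(r^{(1-\beta)/2}+rn^{-1/2}\big)\le Cn^{-(\beta-1)/(2\beta+2)}.\qquad∎$$

## 3 Informativity bounds from photon counting

The argument above gives up $r$ modes, with $r=o(n^{1/2})$. To reach the rate $\eta_n$, we must use Proposition 2.3 with $r$ of order $n$ and give up no modes at all. This is possible because a photon count is much less dependent on the rest of the system than the mode itself. Our use of this effect was suggested by the convex split lemma of [ADJ17], although the proof does not rely on that lemma.

### 3.1 Dependence between a count and the remaining modes

For a unit vector $u$, let $\mathcal D_u$ be the channel $\sigma\mapsto\sum_k\Pi_k\sigma\Pi_k$, where $\Pi_k$ projects onto $k$ photons in the mode $u$.

Let $S(\cdot\|\cdot)$ denote relative entropy. We use the facts that it does not increase under channels and that $\|\sigma-\sigma'\|_1^2\le2S(\sigma\|\sigma')$; see [OP93, Chapter 5]. In particular, the mutual information $S(\sigma\|\sigma_1\otimes\sigma_2)$ of a bipartite state with marginals $\sigma_1,\sigma_2$ does not increase when a channel is applied to one of the parts.

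**Lemma 3.1.** *Let $Q>0$ and $p=\langle u,Qu\rangle$. In the state $\mathcal D_u\rho(Q)$, the mutual information between the mode $u$ and the modes in $u^\perp$ is at most*
$$\iota(u,Q):=\big(\langle u,Q^2u\rangle-p^2\big)\big(p\,\langle u,Q^{-1}u\rangle-1\big).$$

**Proof.** With respect to $\mathbb Cu\oplus u^\perp$, write
$$Q=\begin{pmatrix}p&v^*\\v&R\end{pmatrix}.$$
Then $\|v\|^2=\langle u,Q^2u\rangle-p^2$. If $v=0$, the state is a product. Otherwise put $v_0=v/\|v\|$ and $p'=1/\langle v_0,R^{-1}v_0\rangle$. The Schur complement formula gives
$$\kappa:=\frac{\|v\|^2}{pp'}=\frac{\langle v,R^{-1}v\rangle}p=1-\frac1{p\langle u,Q^{-1}u\rangle}.$$
Hence $\kappa<1$ and $\kappa\le p\langle u,Q^{-1}u\rangle-1$.

By the Cauchy–Schwarz inequality, $R\ge p'v_0v_0^*$. By (R3), $\rho(Q)$ is therefore obtained from $\rho(Q')$, where
$$Q'=\begin{pmatrix}p&v^*\\v&p'v_0v_0^*\end{pmatrix}\ge0,$$
by a channel acting on $u^\perp$ alone. That channel commutes with $\mathcal D_u$. So it suffices to bound the mutual information in $\mathcal D_u\rho(Q')$.

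In this state, all modes orthogonal to $u$ and $v_0$ are in the vacuum. The remaining two mode state commutes with the total photon number by gauge invariance. It also commutes with the photon number of $u$. It is thus diagonal in the number basis, and its mutual information is that of the two counts. By (R4) and Lemma A.2, this is at most $\kappa^2pp'=\kappa\|v\|^2$. ∎

**Lemma 3.2.** *Let $Q>0$, let $u_1,\dots,u_m$ be orthonormal, and put $p_j=\langle u_j,Qu_j\rangle$. Let $Q_0$ be the compression of $Q$ to the orthogonal complement of these vectors. Then*
$$\Big\|\mathcal D_{u_1}\cdots\mathcal D_{u_m}\rho(Q)-\bigotimes_{j=1}^m\rho(p_j)\otimes\rho(Q_0)\Big\|_1^2\le2\sum_{j=1}^m\iota(u_j,Q). \tag{3.1}$$

**Proof.** The second state is the product of the marginals of the first. All entropies involved are finite, since there are finitely many modes and the mean photon number is finite. The relative entropy of the two states is therefore the sum of the marginal entropies minus the joint entropy.

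This difference telescopes into $\sum_jI_j$, where $I_j$ is the mutual information between $u_j$ and the system consisting of $u_1,\dots,u_{j-1}$ and the orthogonal complement. The state defining $I_j$ arises from $\mathcal D_{u_j}\rho(Q)$ by a channel on $u_j^\perp$. Hence $I_j\le\iota(u_j,Q)$. ∎

### 3.2 Counting in the Fourier modes

In this subsection $1/2<\alpha\le1$, $\varepsilon>0$ and $a\in\Theta(\alpha,M,\varepsilon)$. Then
$$\varepsilon/2\le q\le C,\qquad\|\nabla_hq\|_2\le C|h|^\alpha . \tag{3.2}$$
Write $\xi_n=n^{1/2-\alpha}\varepsilon^{-1/2}$. For a probability density $g$ with respect to $\mu$, define
$$V_1(g)=\int gq^2-\Big(\int gq\Big)^2=\frac12\iint g(y)g(z)\,(q(y)-q(z))^2,$$
$$V_2(g)=\int gq\int\frac gq-1=\frac12\iint g(y)g(z)\,\frac{(q(y)-q(z))^2}{q(y)q(z)},$$
where all integrals are with respect to $\mu$.

Let $P$ be the Poisson kernel with Fourier coefficients $e^{-|k|/n}$, and put $P_x=P(\cdot-x)$. On $[-\pi,\pi]$, $P(h)$ lies between two constant multiples of $n/(1+n^2h^2)$.

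**Lemma 3.3.** *We have $\int V_1(P_x)V_2(P_x)\,d\mu(x)\le Cn^{-2\alpha}/\varepsilon$.*

**Proof.** First let $\alpha<1$, and set $D(x)=\int P(h)|\nabla_hq(x)|\,d\mu(h)$. By Minkowski's inequality and (3.2),
$$\|D\|_2\le C\int P(h)|h|^\alpha d\mu(h)\le Cn^{-\alpha}.$$
Moreover,
$$(q(y)-q(z))^2\le C|q(y)-q(z)|,\qquad\frac{(q(y)-q(z))^2}{q(y)q(z)}\le\frac2\varepsilon|q(y)-q(z)|.$$
Hence $V_1(P_x)\le CD(x)$ and $V_2(P_x)\le2D(x)/\varepsilon$, which gives the claim.

Now let $\alpha=1$. By Hardy's inequality, uniformly in $x$,
$$V_1(P_x)\le\int P(h)(\nabla_hq(x))^2d\mu(h)\le\frac Cn\int_{-\pi}^\pi\frac{(\nabla_hq(x))^2}{h^2}\,dh\le\frac Cn\|q'\|_2^2 .$$
Since $1-e^{-2|k|/n}\le2|k|/n$, we also have
$$\int V_2(P_x)\,d\mu(x)=\int\frac{P*P*q-q}{q}\,d\mu\le\frac2\varepsilon\|P*P*q-q\|_2\le\frac{4\|q'\|_2}{n\varepsilon}.$$
As $V_2\ge0$, the two bounds can be multiplied. ∎

**Proposition 3.4.** *Let $n/3\le m\le n$ and $u_j=u_{j,m}\oplus0\in\mathbb C^n$. If $Q=A_n(q)$ or $Q=\tilde A_n(q)$, then the left side of (3.1) is at most $C\xi_n^2$.*

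**Proof.** In both cases $Q=\Psi^*M_q\Psi$, where $M_q$ is multiplication by $q$ and $\Psi:\mathbb C^n\to L_2(\mu)$ is an isometry. In the first case $\Psi x=\hat x$. In the second, $\Psi u_{l,n}=\sqrt n\,\mathbf 1_{W_{l,n}}$.

Put $g_j=|\Psi u_j|^2$. Then $p_j=\int g_jq\,d\mu$ and $\langle u_j,Q^2u_j\rangle\le\int g_jq^2d\mu$. Furthermore,
$$\langle u_j,Q^{-1}u_j\rangle=\sup_x\int\Big(2\operatorname{Re}\big(\overline{\Psi x}\,\Psi u_j\big)-q|\Psi x|^2\Big)d\mu\le\int\frac{g_j}q\,d\mu .$$
Hence $\iota(u_j,Q)\le V_1(g_j)V_2(g_j)$.

Let $K_m$ be the Fejér kernel,
$$K_m(h)=\frac1m\Big|\sum_{t=1}^me^{ith}\Big|^2\le\min\Big\{m,\frac{\pi^2}{mh^2}\Big\}.$$
In the first case $g_j(\omega)=K_m(\omega-\omega_{j,m})$. In the second, $g_j(\omega)=K_m(\omega_{l,n}-\omega_{j,m})$ for $\omega\in W_{l,n}$. Since $m$ and $n$ are comparable, in either case $g_j\le CP_x$ for every $x\in W_{j,m}$.

The double integral formulas now give $V_i(g_j)\le CV_i(P_x)$ for these $x$ and $i=1,2$. By Lemma 3.3,
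$$\sum_j\iota(u_j,Q)\le Cm\int V_1(P_x)V_2(P_x)\,d\mu(x)\le C\xi_n^2 .\qquad∎$$

Write $\mathcal D^{(m)}=\mathcal D_{u_{1,m}}\cdots\mathcal D_{u_{m,m}}$ for counting in all Fourier modes of a block of length $m$.

**Proposition 3.5.** *For all $n\ge1$,*
$$\|\mathcal D^{(n)}\rho(A_n(q))-\rho(\tilde A_n(q))\|_1\le C\xi_n .$$

**Proof.** Apply Proposition 3.4 with $m=n$. The means are $p_j=f(\omega_{j,n})$, where $f=K_n*q$. It remains to replace them by $J_{j,n}(q)$.

From $f_k=(1-|k|/n)_+q_k$ we get $\|f-q\|_2\le Cn^{-\alpha}$ and $\|f'\|_2\le Cn^{1-\alpha}$. Also $|f(\omega_{j,n})-J_{j,n}(f)|\le\int_{W_{j,n}}|f'(\omega)|\,d\omega$. By the Cauchy–Schwarz inequality,
$$\sum_j(p_j-J_{j,n}(q))^2\le Cn^{-1}\|f'\|_2^2+2n\|f-q\|_2^2\le Cn^{1-2\alpha}.$$
Both sets of means are at least $\varepsilon/2$, so $\sum_j\big(\sqrt{p_j}-\sqrt{J_{j,n}(q)}\big)^2\le C\xi_n^2$. Lemma 2.1, applied to diagonal matrices, completes the proof. ∎

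### 3.3 Proof of the upper bounds in Theorem 1.3

Deficiencies are at most $2$, and $\eta_n\ge c$ if $\alpha\le1/2$ or $\varepsilon=0$. So assume $\alpha>1/2$ and $\varepsilon>0$. It then suffices to prove the bound $C\xi_n$. For $\delta(\mathcal E_n,\mathcal F_n)$ this is Proposition 3.5 together with (2.3).

For the other direction, note that (3.2) implies (2.2) with $\beta=2\alpha$ and $L=C/\varepsilon$. Thus the error in Proposition 2.3 is at most $C\xi_n$ whenever $r\ge n/3$. Put $m=\lfloor n/2\rfloor$ and $k=n-m$, so that $n/3\le m\le k<n$.

**Step 1.** From the observations in $\mathcal F_n$, prepare $\rho(\tilde A_n(q))$. Apply $\mathcal D^{(m)}$ to the first $m$ modes and leave the other $k$ modes untouched. Call the resulting state $\sigma$, and its two marginals $\sigma_1$ and $\sigma_2$. By Proposition 3.4, $\sigma$ is within $C\xi_n$ of a product state. Taking partial traces shows that its marginals are within $C\xi_n$ of the two factors. Hence
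$$\|\sigma-\sigma_1\otimes\sigma_2\|_1\le C\xi_n .$$

**Step 2.** Apply Proposition 2.3 (i) to $\tilde A_n(q)$, once with $r=k$ and once with $r=m$. This gives
$$\|\sigma_1-\mathcal D^{(m)}\rho(A_m(q))\|_1\le C\xi_n,\qquad\|\sigma_2-\rho(A_k(q))\|_1\le C\xi_n .$$
With Proposition 3.5 for length $m$, we obtain
$$\|\sigma-\rho(\tilde A_m(q))\otimes\rho(A_k(q))\|_1\le C\xi_n .$$

**Step 3.** Exchange the two factors and apply the channel of Proposition 2.3 (iii) with $r=m$. The output is within $C\xi_n$ of $\rho(A_n(q))$.

None of these channels depends on $a$. Therefore $\delta(\mathcal F_n,\mathcal E_n)\le C\xi_n$. ∎

## 4 Nonequivalence

In this section $0<\alpha\le1$ and $n\ge2$. Fix $\theta\in(0,1)$ such that $(1+\varepsilon_0+12\theta)^2+(36\theta)^2\le M$. We consider
$$q=x+bf,\qquad x=\varepsilon/2+6\theta n^{-\alpha},\qquad0\le b\le\theta n^{-\alpha}, \tag{4.1}$$
where $f$ is a real trigonometric polynomial of degree at most $3n$, with mean zero and $|f|\le6$. By the choice of $\theta$, the function $a=1+2q$ belongs to $\Theta(\alpha,M,\varepsilon)$.

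Put $k=\lceil n/2\rceil$ and $N=n-k$. Then $1/2\le k/n\le2/3$, and the pairs $\{t,t+k\}$, $1\le t\le N$, are disjoint. Therefore $A_n(x+b\cos(k\,\cdot+\phi))$ is a direct sum of $N$ copies of
$$Q_\phi=\begin{pmatrix}x&be^{i\phi}/2\\be^{-i\phi}/2&x\end{pmatrix} \tag{4.2}$$
and, for odd $n$, one further entry $x$. The eigenvalues of $Q_\phi$ are $x\pm b/2$.

### 4.1 Lower bounds for both deficiencies

We use aliasing, as in the counterexample of Brown and Low [BL96] for regression. To obtain the exact order we need the following linear bound.

**Lemma 4.1.** *Let $x>0$, $0<t\le1$, $m\le n$ and $b_1,\dots,b_m\in[0,x]$. If $nx(1+2x)t^2\le1$ and $t\sum_jb_j\le1/2$, then*
$$\Big\|\bigotimes_{j=1}^mG(x+b_j)-G(x)^{\otimes m}\Big\|_1\ge\frac t{8e}\sum_jb_j .$$

**Proof.** Put $\lambda=1-e^{it}$, so that $t/2\le|\lambda|\le t$. Under the two laws, the characteristic function of the sum of the observations takes the values
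$$\chi_1=\prod_j(1+(x+b_j)\lambda)^{-1},\qquad\chi_0=(1+x\lambda)^{-m}$$
at the point $t$. The $L_1$-distance is at least $|\chi_0-\chi_1|$.

For $0\le v\le2x$ we have $|1+v\lambda|^2=1+v(1+v)|\lambda|^2\in[1,1+2/n]$. Hence $|\chi_1|\ge e^{-1}$, and $\zeta=\lambda/(1+x\lambda)$ satisfies $t/4\le|\zeta|\le t$. With $y=|\zeta|\sum_jb_j\le1/2$,
$$\Big|\frac{\chi_0}{\chi_1}-1\Big|=\Big|\prod_j(1+b_j\zeta)-1\Big|\ge y-(e^y-1-y)\ge\frac y2 .\qquad∎$$

**Proof of the lower bounds in Theorem 1.3.** Suppose two parameters give the same state in $\mathcal E$ and states at distance $d$ in $\mathcal F$. Then $\delta(\mathcal E,\mathcal F)\ge d/2$ by the triangle inequality. We apply this to $q=x$ and $q=x+bf$ from (4.1), with
$$t=\Big(\frac\theta{nx(1+2x)}\Big)^{1/2},\qquad b=\min\Big\{\theta n^{-\alpha},\frac1{2nt}\Big\}.$$
Since $\alpha\le1$, we have $nx\ge6\theta$ and so $t\le1$. Thus Lemma 4.1 applies whenever $0\le b_j\le b$. Using $\alpha\le1$ again,
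$$nbt\ge c\min\big\{1,\ n^{1/2-\alpha}(\varepsilon+n^{-\alpha})^{-1/2}\big\}\ge c\eta_n . \tag{4.3}$$

Let $l=k+2n$. Because $e^{2in\omega_{j,n}}=1$,
$$J_{j,n}(\cos(\nu\,\cdot+\phi))=\frac{\sin(\pi k/n)}{\pi\nu/n}\cos(k\omega_{j,n}+\phi),\qquad\nu\in\{k,l\}. \tag{4.4}$$

*The deficiency $\delta(\mathcal E_n,\mathcal F_n)$.* Choose $\phi\in\{0,\pi/2\}$ such that $\sum_j\cos^2(k\omega_{j,n}+\phi)\ge n/2$, and take $f=\cos(l\,\cdot+\phi)$. Since $l\ge n$, we have $A_n(f)=0$, so the two quantum states coincide.

For $\nu=l$, the fraction in (4.4) is at least $1/10$. The numbers $J_{j,n}(f)$ sum to zero, so
$$\sum_j(J_{j,n}(f))_+=\frac12\sum_j|J_{j,n}(f)|\ge\frac n{40}.$$
Apply Lemma 4.1 to the coordinates with $J_{j,n}(f)>0$. It shows that the two laws in $\mathcal F_n$ are at distance at least $c\,nbt$.

*The deficiency $\delta(\mathcal F_n,\mathcal E_n)$.* Take $f=\cos(k\,\cdot)-(l/k)\cos(l\,\cdot)$, which satisfies $|f|\le6$. By (4.4), all $J_{j,n}(f)$ vanish, so the two laws in $\mathcal F_n$ coincide.

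On the other hand, $A_n(f)=A_n(\cos(k\,\cdot))$. In each block (4.2), count the photons in the eigenmode with eigenvalue $x+b/2$. This gives the laws $G(x)^{\otimes N}$ and $G(x+b/2)^{\otimes N}$. By Lemma 4.1, the two quantum states are at distance at least $c\,nbt$.

In both cases, (4.3) completes the proof. ∎

### 4.2 Distance to classical experiments

For two states, consider
$$F_1(\rho_0,\rho_1)=\operatorname{Tr}\big|\rho_0^{1/2}\rho_1^{1/2}\big|,\qquad F_2(\rho_0,\rho_1)=\operatorname{Tr}\rho_0^{1/2}\rho_1^{1/2}.$$
For probability densities $f_0,f_1$, both are equal to $\int\sqrt{f_0f_1}$. Neither quantity decreases when the same channel is applied to both states; see [AU83] for $F_1$ and [Pet85] for $F_2$.

The Powers–Størmer inequality $\|\rho^{1/2}-\sigma^{1/2}\|_{HS}^2\le\|\rho-\sigma\|_1$ [PS70] and the Cauchy–Schwarz inequality give
$$|F_i(\rho_0,\rho_1)-F_i(\sigma_0,\sigma_1)|\le\|\rho_0-\sigma_0\|_1^{1/2}+\|\rho_1-\sigma_1\|_1^{1/2},\qquad i=1,2.$$
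The same bound holds for densities.

**Lemma 4.2.** *If $\rho_0,\rho_1$ are states of an experiment $\mathcal E$ and $\mathcal P$ is classical, then*
$$F_1(\rho_0,\rho_1)-F_2(\rho_0,\rho_1)\le4\Delta(\mathcal E,\mathcal P)^{1/2}.$$

**Proof.** Let $f_0,f_1$ be the corresponding densities and let $d>\Delta(\mathcal E,\mathcal P)$. Use first a channel from $\mathcal E$ to $\mathcal P$ with error at most $d$, and then one in the opposite direction. This gives
$$F_1(\rho_0,\rho_1)\le\int\sqrt{f_0f_1}+2\sqrt d\le F_2(\rho_0,\rho_1)+4\sqrt d .\qquad∎$$

**Proof of Theorem 1.4.** Here constants may also depend on $\sup_nn^\alpha\varepsilon_n$. In (4.1) take $b=\theta n^{-\alpha}$. Let $\rho_0,\rho_1$ be the states for $f=\cos(k\,\cdot)$ and $f=\cos(k\,\cdot+\phi)$, where $\phi$ is chosen such that
$$\tau:=\sin^2(\phi/2)=n^{\alpha-1}/2 .$$

The matrices $R_\phi=Q_\phi(I+Q_\phi)^{-1}$ have eigenvectors $(1,\pm e^{-i\phi})'/\sqrt2$ and eigenvalues
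$$\lambda_\pm=\frac{x\pm b/2}{1+x\pm b/2}.$$
Put
$$\Lambda=\lambda_++\lambda_-,\qquad g=\big(\sqrt{\lambda_+}-\sqrt{\lambda_-}\big)^2,\qquad d=(1-\lambda_+)(1-\lambda_-).$$
Since $\varepsilon_n=O(n^{-\alpha})$, both $\Lambda$ and $g$ are of exact order $n^{-\alpha}$, and $d\to1$.

Let $Z=R_0^{1/2}R_\phi^{1/2}$. The squared overlap of corresponding eigenvectors of $R_0$ and $R_\phi$ is $1-\tau$. Also $\det Z=\det|Z|=\lambda_+\lambda_-$. Hence
$$\operatorname{Tr}Z=\Lambda-g\tau,\qquad(\operatorname{Tr}|Z|)^2=\operatorname{Tr}R_0R_\phi+2\lambda_+\lambda_-=\Lambda^2-g(2\Lambda-g)\tau .$$
In particular, $(\operatorname{Tr}|Z|)^2-(\operatorname{Tr}Z)^2=g^2\tau(1-\tau)$. For $h_1=\Lambda-\operatorname{Tr}|Z|$ and $h_2=\Lambda-\operatorname{Tr}Z$, it follows that
$$0\le h_1\le h_2=g\tau\le\frac Cn,\qquad h_2-h_1\ge\frac{g^2\tau(1-\tau)}{2\Lambda}\ge\frac cn . \tag{4.5}$$

By (1.1), $\rho(Q_0)^{1/2}\rho(Q_\phi)^{1/2}=d\,Z_F$. We have $|Z_F|=|Z|_F$ and
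$$\operatorname{Tr}|Z|_F=\frac1{\det(I-|Z|)}=\frac1{d+h_1},\qquad\operatorname{Tr}Z_F=\frac1{\det(I-Z)}=\frac1{d+h_2}.$$
Both $F_1$ and $F_2$ are multiplicative over tensor products. The block decomposition (4.2) therefore gives $F_i(\rho_0,\rho_1)=(1+h_i/d)^{-N}$. By the mean value theorem and (4.5),
$$F_1(\rho_0,\rho_1)-F_2(\rho_0,\rho_1)\ge\frac{N(h_2-h_1)}d\Big(1+\frac{h_2}d\Big)^{-N-1}\ge c .$$
The theorem now follows from Lemma 4.2. ∎

## A Appendix

### A.1 Square roots of nonnegative functions

The proof below uses a maximal function form of Glaeser's inequality; cf. [Gls63], [MS99]. Related results for Hölder classes are in [RS17].

**Lemma A.1.** *Let $1<\beta\le2$, $q\ge0$ and $K^2:=\sum_k|k|^{2\beta}|q_k|^2<\infty$. Then $\|\nabla_h\sqrt q\|_2^2\le CK|h|^\beta$, with an absolute constant $C$.*

**Proof.** Assume $q\not\equiv0$ and $h\ne0$. Let $f$ have Fourier coefficients $e^{-h^2k^2}q_k$. As a convolution of $q$ with a heat kernel, $f$ is smooth and strictly positive. Both $1-e^{-y^2}$ and $y^2e^{-y^2}$ are at most $|y|^\beta$, so
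$$\|q-f\|_2\le K|h|^\beta,\qquad\|f''\|_2\le K|h|^{\beta-2}.$$

Let $f^*(x)=\sup_{t\ne0}t^{-1}\int_x^{x+t}|f''(y)|\,dy$. By the Hardy–Littlewood maximal theorem, $\|f^*\|_2\le C\|f''\|_2$. Taylor's formula gives
$$0\le f(x+t)\le f(x)+tf'(x)+t^2f^*(x)\qquad\text{for all }t\in\mathbb R .$$
Hence $(f')^2\le4ff^*$, and
$$\|(\sqrt f)'\|_2^2\le\int f^*d\mu\le CK|h|^{\beta-2}.$$
Also $\|\sqrt q-\sqrt f\|_2^2\le\int|q-f|\,d\mu\le K|h|^\beta$. The claim follows from
$$\|\nabla_h\sqrt q\|_2\le2\|\sqrt q-\sqrt f\|_2+|h|\,\|(\sqrt f)'\|_2 .\qquad∎$$

### A.2 Negative binomial distribution

For $\nu>0$ and $x\ge0$, let $\mathrm{NB}(\nu,x)$ have probabilities
$$\frac{\Gamma(k+\nu)}{k!\,\Gamma(\nu)}\,\frac{x^k}{(1+x)^{k+\nu}},\qquad k=0,1,\dots$$
Thus $\mathrm{NB}(1,x)=G(x)$. The sum of $m$ independent $\mathrm{NB}(\nu,x)$ variables has law $\mathrm{NB}(m\nu,x)$ and is sufficient for $x$.

The squared Hellinger distance $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ is subadditive over products, and $\|P-P'\|_1\le2H(P,P')$. We have
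$$H^2(\mathrm{NB}(\nu,x),\mathrm{NB}(\nu,y))\le\nu(\sqrt x-\sqrt y)^2, \tag{A.1}$$
$$H^2(\mathrm{NB}(\nu,x),\mathrm{NB}(1,x))\le C(\nu-1)^2,\qquad1/2\le\nu\le2 . \tag{A.2}$$

To prove (A.1), write $\sqrt x=\sinh u$ and $\sqrt y=\sinh v$. By the binomial series,
$$1-H^2/2=\big(\sqrt{(1+x)(1+y)}-\sqrt{xy}\big)^{-\nu}=(\cosh(u-v))^{-\nu}\ge1-\nu(u-v)^2/2 .$$
It remains to note that $|u-v|\le|\sqrt x-\sqrt y|$.

For (A.2), recall that $\mathrm{NB}(\nu,x)$ is a mixed Poisson law, with intensity $x$ times a standard gamma variable of shape $\nu$. So $H^2$ is at most the corresponding distance between the two gamma laws, which is
$$2\Big(1-\frac{\Gamma((1+\nu)/2)}{\Gamma(\nu)^{1/2}}\Big).$$
This function of $\nu$ is smooth and nonnegative, and it vanishes at $\nu=1$. That proves (A.2).

### A.3 A bivariate geometric distribution

The following computation is a generating function form of a classical canonical expansion in the sense of Lancaster [Lan58].

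**Lemma A.2.** *Let $(z,z')$ be centered circular complex Gaussian, with variances $p,p'>0$ and $|Ez\bar z'|^2=\kappa pp'$. Given $(z,z')$, let $N,N'$ be independent Poisson variables with means $|z|^2,|z'|^2$. Then the mutual information of $N$ and $N'$ is at most $\kappa^2pp'$.*

**Proof.** Put $x=p/(1+p)$ and $y=p'/(1+p')$. Let $\pi_{kl}$ be the joint probabilities. The marginals are $\pi_k=(1-x)x^k$ and $\pi'_l=(1-y)y^l$. A Gaussian integral gives
$$Es^Nt^{N'}=Ee^{-(1-s)|z|^2-(1-t)|z'|^2}=\frac{(1-x)(1-y)}{(1-xs)(1-yt)-\kappa xy(1-s)(1-t)} .$$

Substitute $s=\zeta/\sqrt x$ and $t=\zeta'/\sqrt y$, and expand in a geometric series. Near the origin this gives
$$\sum_{k,l}\frac{\pi_{kl}}{\sqrt{\pi_k\pi'_l}}\,\zeta^k\zeta'^{\,l}=\sum_{j\ge0}(\kappa\sqrt{xy})^j\,\varphi_{j,x}(\zeta)\,\varphi_{j,y}(\zeta'),$$
where
$$\varphi_{j,x}(\zeta)=\frac{\sqrt{1-x}}{1-\sqrt x\,\zeta}\Big(\frac{\sqrt x-\zeta}{1-\sqrt x\,\zeta}\Big)^j .$$
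The fraction in parentheses has modulus one on the unit circle and vanishes at $\zeta=\sqrt x$. By Poisson's formula at that point, the functions $\varphi_{j,x}$ are orthonormal on the circle. Since $\kappa\le1$, the series on the right converges uniformly on the closed bidisc.

Parseval's identity now yields
$$\sum_{k,l}\frac{\pi_{kl}^2}{\pi_k\pi'_l}-1=\frac{\kappa^2xy}{1-\kappa^2xy}\le\frac{\kappa^2xy}{1-xy}=\frac{\kappa^2pp'}{1+p+p'} .$$
The left side bounds the mutual information, because $\log v\le v-1$. ∎
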